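# When Is Side Information Harmless in Robust Transfer Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-based transfer, a target transition kernel can be estimated by maximizing the likelihood of target samples subject to side information relating it to a source kernel. We ask when imposing a true constraint can never move the estimate farther from the target, in total variation, than ignoring it. For convex side information, this holds if and only if the constraint consists of bounds on the target-to-source density ratios and on their pairwise quotients. We also characterize the full-dimensional convex constraints, on five or more states, for which some feasible estimator has this property. For other constraints we determine the possible harm. A Wasserstein ball with an integer ground metric of diameter $D$ multiplies the error by at most $D+1$. This constant is sharp even for the expected error, so for total variation balls the factor is exactly $2$. Over all convex constraints, with $S$ states and $n$ samples, the expected error can grow by a factor of order $\min\{\sqrt S,n^{1/4}\}$, and no more.

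## 1 Introduction

Transfer reinforcement learning uses a known source environment to reduce the data needed in a related target environment. In the robust approach, the agent plans against every kernel in a ball around a nominal model [Iye05, NE05]. The ball must be large enough to contain the target, so the accuracy of its center determines how conservative the policy must be.

Awad, Ahmed, Wang and Atia [AAWA26] center the ball at an *Information-Based Estimator* (IBE). It maximizes the likelihood of the target samples under a distance, moment, density-ratio, or low-dimensional structure (LDS) constraint. Their value guarantees are proportional to the total variation (TV) error of this estimate, and they argue that side information lowers that error.

Their theorems, however, do not compare the error with that of the unconstrained estimate on the same data. The comparison is not automatic. Euclidean projection onto a convex set brings a point closer to every member of the set. The IBE instead projects in one geometry, that of the likelihood, and is evaluated in another.

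We make this comparison. Our contributions are:

(1) We prove that convex side information never increases the error of the IBE exactly when it is a density-ratio constraint (Theorem 1). The same holds for softmax LDS models (Proposition 1).

(2) We characterize when *some* estimator can obey the side information without ever increasing the error (Theorem 2).

(3) We find the exact worst-case factor for TV balls and for Wasserstein balls with integer costs, both per sample and in expectation (Theorem 3).

(4) We determine, up to universal constants, the largest factor by which convex side information can increase the expected error (Theorem 4).

## 2 Preliminaries and Problem Setup

**Notation.** States are $1,\dots,S$ with $S\ge2$, and $\Delta$ is the probability simplex. We write $\|u\|=\frac12\sum_i|u_i|$ for the TV norm and $u(A)=\sum_{i\in A}u_i$. The inner product is $u\cdot v$, the entrywise product is $uv$, and $e_i$ is a unit vector. A vector is *positive* if all its entries are.

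**Transfer setting.** The source and target MDPs have the same rewards in $[0,1]$ and discount $\gamma$, and have kernels $\mathsf P_{\rm s}$ and $\mathsf P_{\rm t}$. For each state–action pair we observe $n$ independent target transitions. For an estimate $\widehat{\mathsf P}$, let
$$\delta_n=\max_{s,a}\|\widehat{\mathsf P}^{s,a}-\mathsf P_{\rm t}^{s,a}\|.$$
This is the smallest radius at which the TV uncertainty set centered at $\widehat{\mathsf P}$ contains the target. By [AAWA26, Theorem 2], the policy planned around $\widehat{\mathsf P}$ is $4\delta_n/(1-\gamma)^2$-optimal for the target-centered robust problem of the same radius.

**The estimator.** Rows are estimated separately, so we fix one. Let $p$ be the target row, $p^{\rm s}$ the source row, and $x$ the empirical distribution. Side information is a closed set $C\subseteq\Delta$ containing $p$. After deleting states that no member of $C$ charges, we assume that $C$ contains a positive vector. The IBE is any element $q$ of
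$$\Pi_C(x)=\arg\max_{z\in C}\sum_i x_i\log z_i .$$
Without side information the IBE is $x$ itself, called Vanilla IBE. Our results hold for every tie-breaking rule.

**Problem setup.** We compare the errors of $q$ and $x$.

**Definition 1.** The *harm factor* $\kappa(C)\in[0,\infty]$ is the least $\kappa$ such that
$$\|q-p\|\le\kappa\,\|x-p\|$$
for every $p\in C$, every $n$, every $x$ of positive probability under $p$, and every $q\in\Pi_C(x)$. We call $C$ *harmless* if $\kappa(C)\le1$. The *average harm factor* is
$$\bar\kappa_n(C)=\sup_{p\in C}\frac{\mathbb E\|q-p\|}{\mathbb E\|x-p\|},$$
where point masses $p$ are excluded. Clearly $\bar\kappa_n(C)\le\kappa(C)$.

## 3 Main Approach

The answer involves the following class of constraints.

**Definition 2.** A *density-ratio set* is a set of the form
$$\{z\in\Delta:\ \underline b_i\le z_i\le\overline b_i\ \text{ for all } i,\quad z_i\le c_{ij}z_j\ \text{ for }(i,j)\in\mathcal E\},$$
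where $\mathcal E$ is any set of ordered pairs and $c_{ij}>0$.

For a positive source, these are bounds on the ratios $w_i=z_i/p^{\rm s}_i$ and on the quotients $w_i/w_j$. The class contains the caps used by Density IBE in [AAWA26]. It also covers the knowledge that $w$ is monotone for a partial order, that $\log w$ is Lipschitz, or that $w$ is constant on given groups of states.

**Rescaling.** Suppose $q$ overestimates the target on a set $A$ and underestimates it on a set $B$. In a density-ratio set, it is always feasible to scale $q$ down slightly on $A$ and up on $B$. This move cannot increase the likelihood. It follows that the data err at least as much as $q$ on one of the two sets.

**A local test.** For the converse, take a positive boundary point $q$ with an outer normal $v$, centered so that $v\cdot q=0$. The data $q+\varepsilon qv$ are mapped to $q$. Harmlessness therefore requires $\|u\|\le\|u-qv\|$ for every tangent direction $u$. We classify the hyperplanes that pass this test.

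## 4 Theoretical Analysis

All proofs are in Appendix B.

### 4.1 Harmless Side Information

**Theorem 1 (Characterization).** *A closed convex set $C$ is harmless if and only if it is a density-ratio set. In that case, for all $x\in\Delta$, $p\in C$ and $q\in\Pi_C(x)$,*
$$\|q-p\|\le\max\big\{(x-p)(\{q>p\}),\ (p-x)(\{q<p\})\big\}\le\|x-p\|.\tag{1}$$

The theorem assumes nothing about the dimension or smoothness of $C$, and the target may lie on the boundary. Inequality (1) also shows that sampling noise matters only on sets of the form $\{z>p\}$ or $\{z<p\}$ with $z\in C$.

Density-ratio sets are closed under intersection. Hence every $C$ has a smallest harmless convex relaxation, given by the extreme values of $z_i$ and $z_i/z_j$ over $C$.

LDS models are usually not convex, but the conclusion is the same.

**Proposition 1 (LDS).** *Let $p^{\rm s}$ be positive, and let $V\subseteq\mathbb R^S$ be a linear space containing the constants. Let $C$ be the closure of $\{z\in\Delta:z\propto p^{\rm s}e^f,\ f\in V\}$. Then $C$ is harmless if and only if $V$ consists of all functions that are constant on the cells of some partition. In that case $C$ is a density-ratio set.*

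One might hope to avoid harm by replacing the likelihood. A *feasible estimator* is any map from samples to $C$. Its harm factor is defined as in Definition 1.

**Theorem 2 (Arbitrary estimators).** *Let $S\ge5$, and let $C$ be closed and convex with nonempty interior in $\Delta$. A harmless feasible estimator exists if and only if $C$ is cut out of $\Delta$ by a possibly infinite family of inequalities*
$$az_i-bz_j\le c,\qquad i\ne j,\quad a,b\ge0.\tag{2}$$

Changing the estimator thus adds constraints such as $|z_i-z_j|\le c$. It does not help with a bound on the total probability of a group of states, if the group and its complement each have at least two elements.

### 4.2 The Size of the Harm

Consider Distance IBE, with $C=\{z\in\Delta:W_1(z,p^{\rm s})\le d\}$ for a ground metric $\rho$. TV balls are the case where all nonzero distances equal $1$.

**Theorem 3 (Distance IBE).**

*(a) If $\rho$ is integer-valued with diameter $D$, then $\kappa(C)\le D+1$. In particular, $\kappa(C)\le2$ for TV balls.*

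*(b) For every integer $D\ge1$ there are such balls $C_n$, on growing state spaces, with $\bar\kappa_n(C_n)\to D+1$.*

*(c) If $\rho$ is the shortest-path metric of any connected graph of diameter $D\ge3$, the supremum of $\kappa(C)$ over sources and radii is $D+1$. For the three points $-1,0,1+\varepsilon$ of the real line, with $\varepsilon>0$, this supremum is at least $1+1/\varepsilon$.*

Part (b) shows that the harm is not confined to unlikely samples. Its radius equals the true source–target distance, which is also the choice in the experiments of [AAWA26]. Noise on many rare states uses up the distance budget. The likelihood then restores feasibility by moving mass between two frequent states that were already well estimated. Part (c) shows that integrality cannot be dropped from (a).

**Theorem 4 (Worst case in expectation).** *There is a universal $c>0$ such that, for all $S\ge2$ and $n\ge1$,*
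$$c\,\min\{\sqrt S,n^{1/4}\}\ \le\ \sup_{C\text{ closed, convex}}\bar\kappa_n(C)\ \le\ 33\min\{\sqrt S,n^{1/4}\}.$$
*The lower bound is attained by Wasserstein balls.*

With about $\sqrt n$ states, a true constraint can raise the expected error from order $n^{-1/2}$ to order $n^{-1/4}$. A Wasserstein ball is a finite system of inequalities $|\phi\cdot(z-p^{\rm s})|\le d$. The lower bounds therefore apply to Moment IBE as well, with sufficiently many features.

Factors larger than $2$ are caused by the likelihood, whereas the factor $2$ is the cost of feasibility itself.

**Proposition 2.** *A TV-nearest point of $C$ to $x$ has harm factor at most $2$. For every even $S\ge4$, there is a TV ball on which every feasible estimator has harm factor at least $2-4/S$.*

Applying Theorems 1 and 3(a) to each row gives the consequence for transfer.

**Corollary 1.** *Let $\delta_n^0$ be the uniform TV error of Vanilla IBE. Put $\kappa=1$ if every row has a density-ratio constraint. Put $\kappa=D+1$ if every row has a Wasserstein constraint with an integer metric of diameter at most $D$. Then $\delta_n\le\kappa\delta_n^0$ on every sample, and the evaluation error is at most $4\kappa\delta_n^0/(1-\gamma)^2$.*

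Thus any confidence radius for the empirical kernel, including a data-dependent one, is valid for the IBE after multiplication by $\kappa$.

## 5 Related Work

**Transfer with an approximate model.** The estimator and the four forms of side information come from [AAWA26], where a density-ratio variant performs best experimentally. Feng, Yin and Yang [FYY19] study policy learning inside a known TV ball. Qu et al. [QSP+24] give conditions that rule out negative transfer in sample complexity. These works do not compare constrained and unconstrained kernel estimates on the same sample.

**Constrained multinomial estimation.** The closest result is the error-reduction property of isotonic regression [RWD88]. In particular, Jankowski and Wellner [JW09] show that the MLE of a decreasing mass function is never worse than the empirical distribution in $\ell_1$. This is a special case of the sufficiency in Theorem 1. We know of no earlier converse. Sheena [She19] finds that known probability sums can increase the Kullback–Leibler risk in small samples. Grendár and Špitalský [GS14] develop duality for convex constraints. The two kinds of inequality in Definition 2 appear in robust statistics [Kas81, DH81].

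**Contractive projections.** Our converse arguments draw on two ideas from Banach space theory. Contractive projections in $L_1$ have the structure of conditional expectations [Dou65], and contractive sets can be studied through their supporting half-spaces [BM77, DE89]. In $\ell_1$, the relevant hyperplanes involve at most two coordinates. Conservation of mass changes this list, and the likelihood restricts it further. Systems of the form (2) describe convex sublattices [QT06].

**Density estimation.** The sets in (1) are the Scheffé sets of minimum-distance estimation, from which the first statement of Proposition 2 is also familiar [DL01]. Lemma 4 below is a deterministic form of the usual Hellinger argument for the MLE over a convex class [vdG00].

## 6 Numerical Example

The following example can be checked by hand. Take $n=25$ and
$$p^{\rm s}=(.38,.02,.46,.14),\qquad p=(.48,.02,.36,.14),\qquad x=(.48,.12,.36,.04).$$
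Each constraint is set to its smallest valid level.

| Estimator | Constraint | Estimate | TV error |
|---|---|---|---|
| Vanilla | none | $(.48,.12,.36,.04)$ | $.100$ |
| Distance | TV radius $.1$ | $(.40,.10,.45,.05)$ | $.170$ |
| Moment | $.3\le z_1+z_2\le.5$ | $(.40,.10,.45,.05)$ | $.170$ |
| Density | $z\le\frac{24}{19}p^{\rm s}$ | $\approx(.480,.025,.445,.049)$ | $\approx.091$ |

The data are exact on states 1 and 3. The distance and moment constraints place most of their correction on those two states.

## 7 Conclusion

Density-ratio constraints are the only convex side information that maximum likelihood can impose without ever increasing the TV error. Distance constraints can increase even the expected error, and we determined by how much. These results concern the covering radius and the value bounds built on it. They do not rank the learned policies for a fixed reward. It remains open to characterize the sets with $\bar\kappa_n(C)\le1$ for all $n$.

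## Appendix A: Definitions and Standard Facts

Let $\mathcal Z=\{u\in\mathbb R^S:\sum_iu_i=0\}$.

**Optimality.** For convex $C$, a point $q\in C$ belongs to $\Pi_C(x)$ if and only if $q_i>0$ whenever $x_i>0$, and
$$\sum_{i:x_i>0}\frac{x_iz_i}{q_i}\le1\qquad\text{for all }z\in C.\tag{3}$$
For positive $x$, the maximizer is unique and continuous in $x$.

**Normals and tangents.** A vector $v$ is an *outer normal* at $q\in C$ if $v\cdot(z-q)\le0$ on $C$. Adding a constant to $v$ preserves this property. The *tangent cone* $T_C(q)$ is the closure of $\{t(z-q):t\ge0,\ z\in C\}$.

Suppose $C$ is convex with nonempty interior in $\Delta$. Almost every boundary point is *smooth*, meaning that it has a unique supporting half-space [Sch14, §2.2]. At such a point, $T_C(q)=\{u\in\mathcal Z:v\cdot u\le0\}$ for a nonconstant $v$.

The supporting half-spaces at any dense subset of the positive boundary points cut $C$ out of $\Delta$. To see this, join $x\in\Delta\setminus C$ to an interior point of $C$. The segment crosses the boundary at a positive point $q$, and every supporting half-space at $q$ excludes $x$. By compactness of the unit normals, so do the supporting half-spaces at boundary points close enough to $q$.

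**Sign test.** Let $u,y\in\mathcal Z$ with $\operatorname{supp}y\subseteq\operatorname{supp}u$. For large $|t|$,
$$\|tu-y\|=\|tu\|-\operatorname{sign}(t)\,y(\{u>0\}).$$
Consequently,
$$\|tu\|\le\|tu-y\|\ \text{ for all }t\in\mathbb R\quad\Longrightarrow\quad y(\{u>0\})=0.\tag{4}$$

**Distances.** By Kantorovich duality, $W_1(z,z')$ is the maximum of $v\cdot(z-z')$ over 1-Lipschitz $v$. It is a polyhedral norm of $z-z'$. A maximizer satisfies $v_i-v_j=\rho(i,j)$ on the support of every optimal coupling.

The Hellinger distance is defined by $h^2(z,z')=\sum_i(\sqrt{z_i}-\sqrt{z'_i})^2$. It satisfies $h^2(z,z')\le2\|z-z'\|$ and $h^2\le\mathrm{KL}\le\chi^2$.

## Appendix B: Proofs

### B.1 Two lemmas

**Lemma 1 (Local test).** *Let $C$ be convex with $\kappa(C)\le\kappa<\infty$. Then*
$$\|\Pi_C(x)-p\|\le\kappa\|x-p\|\qquad\text{for all positive }x\in\Delta\text{ and all }p\in C.\tag{5}$$
*Moreover, (5) implies that for every positive $q\in C$ and every outer normal $v$ at $q$ with $v\cdot q=0$,*
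$$\|u\|\le\kappa\|u-qv\|\qquad\text{for all }u\in T_C(q).\tag{6}$$

*Proof.* Every rational $x$ is a possible empirical distribution under every positive $p$. Positive vectors are dense in $C$, so continuity gives (5).

For small $\varepsilon>0$, the vector $x=q+\varepsilon qv$ is positive and lies in $\Delta$. It satisfies (3), so $\Pi_C(x)=q$. If $u=t(z-q)$ with $z\in C$ and $t\ge0$, then $p=q+\varepsilon u\in C$ for small $\varepsilon$. Now (5) gives (6) for such $u$, and taking closures finishes the proof. ∎

**Lemma 2 (Hyperplanes).** *Let $v\in\mathbb R^S$ and $y\in\mathcal Z$ satisfy $v\cdot y>0$. Suppose $\|u\|\le\|u-y\|$ for all $u\in\mathcal Z$ with $v\cdot u=0$. Then one of the following holds.*

*(i) Up to an additive constant, $v$ is a multiple of some $e_i$.*

*(ii) Up to an additive constant, $v=ae_i-be_j$ with $a,b>0$, and $y$ is a positive multiple of $e_i-e_j$.*

*(iii) $S=4$, $v$ has two level sets of size two, and $y$ is constant on each.*

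*Proof.* Call a nonempty proper set $A$ of states *balanced* if the relative interiors of $\operatorname{conv}\{v_i:i\in A\}$ and $\operatorname{conv}\{v_i:i\notin A\}$ meet. In that case there are distributions with supports exactly $A$ and $A^c$ and with the same mean of $v$. Applying (4) to their difference gives $y(A)=0$.

Let $M$ and $N$ be the sets where $v$ is largest and smallest, and let $K$ be the remaining states. Since $v\cdot y>0$ and $y\in\mathcal Z$, the vector $y$ cannot be supported in a single level set of $v$.

Suppose $K\ne\emptyset$. Each $\{k\}$ with $k\in K$ is balanced, so $y$ vanishes on $K$. If $|M|\ge2$, then $\{i,k\}$ is balanced for all $i\in M$ and $k\in K$. Then $y$ is supported in $N$, which is impossible. Hence $M=\{i\}$, and likewise $N=\{j\}$, so $y$ is a positive multiple of $e_i-e_j$. If $v_k<v_{k'}$ for some $k,k'\in K$, then $\{i,k\}$ is balanced, which forces $y_i=0$. So $v$ is constant on $K$, and (ii) holds.

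Suppose $K=\emptyset$. If $M$ or $N$ is a singleton, (i) holds. Otherwise every set that splits both $M$ and $N$ is balanced. If $|M|\ge3$, take distinct $i,i'\in M$ and $j\in N$. Comparing $\{i',j\}$ with $\{i,i',j\}$ gives $y_i=0$. Then $y$ is supported in $N$, which is again impossible. So $|M|=2$, and likewise $|N|=2$. Finally, $y_i+y_j=0$ for all $i\in M$ and $j\in N$, which gives (iii). ∎

### B.2 Proof of Theorem 1

**Sufficiency.** Let $C$ be a density-ratio set, and assume $q\ne p$. Put $A=\{q>p\}$ and $B=\{q<p\}$, so that
$$\|q-p\|=(q-p)(A)=(p-q)(B).$$
To prove (1), it suffices to show that $x(A)\ge q(A)$ or $x(B)\le q(B)$. If $q(B)=0$, then $x(B)=0$ and we are done. Otherwise set
$$z=q+\varepsilon\left(\frac{q\mathbf 1_B}{q(B)}-\frac{q\mathbf 1_A}{q(A)}\right).$$

We check that $z\in C$ for small $\varepsilon>0$. At $q$, the lower bounds are slack on $A$ and the upper bounds are slack on $B$, because $p\in C$. A constraint $z_i\le c_{ij}z_j$ can fail only if coordinate $i$ is multiplied by a larger factor than coordinate $j$. In that case $q_i\le p_i$ and $p_j\le q_j$, and at least one of these is strict. Together with $p_i\le c_{ij}p_j$, this gives $q_i<c_{ij}q_j$. So that constraint is slack too.

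Applying (3) to $z$ gives $x(B)/q(B)\le x(A)/q(A)$. Either the right side is at least $1$ or the left side is at most $1$. This proves (1).

**Necessity in full dimension.** Suppose $C$ has nonempty interior and satisfies (5) with $\kappa=1$. Let $q$ be a positive smooth boundary point, with its normal $v$ centered so that $v\cdot q=0$. Put $y=qv$. Then $v\cdot y=\sum_iq_iv_i^2>0$, and by (6) Lemma 2 applies.

- In case (i), the supporting half-space is an upper or lower bound on one coordinate.
- In case (ii), $v=y/q$ vanishes off $\{i,j\}$, and $v_i>0>v_j$. The supporting half-space is $v_iz_i+v_jz_j\le0$, a quotient constraint.
- In case (iii), $q$ is constant on each of two complementary pairs of states. Such points lie on three line segments, which have measure zero in the two-dimensional boundary. We discard them.

The remaining points are dense among the positive boundary points, so their half-spaces cut out $C$. For each coordinate and each ordered pair, replace these constraints by their intersection. The resulting $c_{ij}$ are positive because $C$ contains a positive vector. Thus $C$ is a density-ratio set.

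**Necessity in general.** A singleton is a density-ratio set. Otherwise, let $U\subseteq\mathcal Z$ be the direction space of the affine hull of $C$, and let $I$ be the union of the supports of its elements. Call $u\in U$ *generic* if its support is $I$. Generic vectors are dense in $U$.

Fix a generic $u$, and put $A=\{u>0\}$ and $B=I\setminus A$. Let $q$ be in the relative interior of $C$. Then $q$ is positive and $T_C(q)=U$. We claim that
$$w:=\frac{q\mathbf 1_A}{q(A)}-\frac{q\mathbf 1_B}{q(B)}\in U.\tag{7}$$
Take any $v\perp U$, and choose $c$ so that $v'=(v-c)\mathbf 1_I$ satisfies $v'\cdot q=0$. Then $v'\perp U$, so $v'$ is an outer normal at $q$. By (6) and (4), $(qv')(A)=0$, and hence also $(qv')(B)=0$. Therefore $v\cdot w=v'\cdot w=0$, which proves (7).

Let $\widetilde U=U+\mathbb R\,q\mathbf 1_I$. This space does not depend on $q$, and it is spanned by the vectors $q\mathbf 1_I$ as $q$ ranges over the relative interior. By (7), $q\mathbf 1_A\in\widetilde U$ for all these $q$. So $\widetilde U$ is closed under multiplication by $\mathbf 1_A$.

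As $u$ varies, the sets $A$ generate a partition $E_1,\dots,E_m$ of $I$. The space $\widetilde U$ is then the direct sum of its restrictions to the cells. If the restriction to a cell had dimension at least two, it would contain a nonzero element of $\widetilde U\cap\mathcal Z=U$. That element takes both signs on the cell, so a generic vector near it would split the cell. This is impossible. Hence the restriction to $E_l$ is spanned by $q\mathbf 1_{E_l}$.

The affine hull of $C$ therefore meets $\Delta$ in the set
$$F=\{z\in\Delta:\ z=q\text{ off }I,\ \ z\propto q\text{ on each }E_l\},$$
which is a density-ratio set. The map $z\mapsto(z(E_l)/q(I))_{l\le m}$ is an affine bijection from $F$ to the simplex on $m$ states. It multiplies TV distances by $1/q(I)$. For data in $F$, it changes the log-likelihood only by a positive factor and an additive constant.

The image of $C$ thus has nonempty interior and satisfies (5) with $\kappa=1$. By the previous step, it is a density-ratio set. On $F$, each $z(E_l)$ is a fixed positive multiple of one coordinate of $z$. The constraints on the image therefore pull back to constraints of the form in Definition 2. ∎

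### B.3 Proof of Proposition 1

If $V$ is the space of functions constant on the cells of a partition, then $C$ consists of the $z$ for which $z/p^{\rm s}$ is constant on each cell. Theorem 1 applies.

Conversely, suppose $C$ is harmless. For positive $x$, the IBE is the unique member $q$ of the softmax family with $x-q\perp V$, and it is continuous in $x$. So harmlessness extends to all positive $x$.

Fix $q$ in the family, $f\in V$, $y\perp V$ and $t\in\mathbb R$. Use the data $q+\varepsilon y$ and the target $p\propto qe^{\varepsilon tf}$. Letting $\varepsilon\to0$ gives
$$\|tu\|\le\|tu-y\|,\qquad u=q\,(f-q\cdot f).$$
Let $c\in(\min f,\max f)$ differ from all values of $f$. By tilting along $f$, we can choose $q$ with $q\cdot f=c$. Then $u$ has full support, and (4) gives $y(\{f>c\})=0$ for every $y\perp V$. Hence $\mathbf 1_{\{f>c\}}\in V$.

Now choose $f\in V$ that separates every pair of states separated by $V$. All elements of $V$ are constant on the level sets of $f$, and $V$ contains the indicator of each level set. ∎

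### B.4 Proof of Theorem 2

**Necessity.** Suppose a harmless feasible estimator exists. For each rational $x\in\Delta$, it provides a point $R(x)\in C$ with $\|R(x)-p\|\le\|x-p\|$ for all positive $p\in C$, and hence for all $p\in C$. By compactness, such a point exists for every $x\in\Delta$.

Let $q$ be a positive smooth boundary point with normal $v$. Choose $w\in\mathcal Z$ with $v\cdot w>0$, and write $R(q+\varepsilon w)=q+\varepsilon z_\varepsilon$. Taking $p=q$ gives $\|z_\varepsilon\|\le\|w\|$. Let $z$ be a limit point as $\varepsilon\to0$. Then $v\cdot z\le0$, and
$$\|z-u'\|\le\|w-u'\|\qquad\text{for all }u'\in T_C(q).$$
Take $u'=z+u$ with $u\in\mathcal Z$ and $v\cdot u=0$. This gives the hypothesis of Lemma 2 with $y=w-z$. Since $S\ge5$, case (i) or (ii) holds. The supporting half-space therefore has the form (2), and these half-spaces cut out $C$.

**Sufficiency.** Let $[\underline b_i,\overline b_i]$ be the range of the $i$th coordinate on $C$, and let $B\subseteq\Delta$ be the set defined by these bounds. Fix $x$ and put
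$$K=\{z\in B:\ \|z-p\|\le\|x-p\|\text{ for all }p\in C\}.$$
This set is compact and convex. By (1), it contains $\Pi_B(x)$. It suffices to show that $K$ meets $C$.

For $i\ne j$, define the continuous maps
$$\tau_{ij}(z)=\max\Big\{0,\ \min_{p\in C}\max(z_i-p_i,\ p_j-z_j)\Big\},\qquad G_{ij}(z)=z-\tau_{ij}(z)(e_i-e_j).$$
For each $p\in C$, the map $G_{ij}$ decreases one of $|z_i-p_i|$ and $|z_j-p_j|$ by $\tau_{ij}$, and increases the other by at most $\tau_{ij}$. For $z\in B$, choosing $p$ with $p_j=\underline b_j$ shows that $\tau_{ij}\le z_i-\underline b_i$. Choosing $p$ with $p_i=\overline b_i$ shows that $\tau_{ij}\le\overline b_j-z_j$. Hence $G_{ij}(K)\subseteq K$.

By Brouwer's theorem, the average of the maps $G_{ij}$ has a fixed point $z\in K$. At this point $\sum_{i\neq j}\tau_{ij}(e_i-e_j)=0$, so $\tau$ is a nonnegative circulation.

Suppose $\tau\ne0$. Then its support contains a directed cycle. On each arc $(i,j)$ of the cycle, every $p\in C$ with $p_i\ge z_i$ has $p_j>z_j$. Pick a state $i$ on the cycle and $p\in C$ with $p_i=z_i$, which exists because $z\in B$. Going around the cycle gives $p_i>z_i$, a contradiction.

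Thus $\tau=0$. For each pair $(i,j)$, some $p\in C$ then has $p_i\ge z_i$ and $p_j\le z_j$. So $z$ satisfies every inequality of the form (2) that is valid on $C$, and $z\in C$. ∎

### B.5 Proof of Theorem 3

**Part (a).** The set $C$ is a polytope. The Karush–Kuhn–Tucker conditions, multiplied entrywise by $q$, give $x=q(\lambda+\mu v)$ with $\mu\ge0$. If $\mu=0$, then $q=x$ and there is nothing to prove. Otherwise $v$ is 1-Lipschitz and
$$v\cdot(q-p^{\rm s})=W_1(q,p^{\rm s})=d.$$
Adding a constant to $v$, we may write $x-q=\mu qv$.

Round $v$ up to $m=\lceil v\rceil$. Since $\rho$ is integer-valued, $m$ is 1-Lipschitz, and $v_i-v_j=\rho(i,j)$ implies $m_i-m_j=\rho(i,j)$. Integrating against an optimal coupling gives $m\cdot(q-p^{\rm s})=d$. Hence $m\cdot(p-q)\le0$ for every $p\in C$.

Also, $m_i\ge1$ where $x_i>q_i$, and $m_i\le0$ where $x_i<q_i$. Therefore
$$\|x-q\|\le m\cdot(x-q)\le m\cdot(x-p)\le(\max m-\min m)\|x-p\|\le D\|x-p\|.$$
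The triangle inequality proves (a).

**Part (b).** We use the following example. Let $\rho(1,2)=1$, and let all other nonzero distances equal the integer $D\ge1$. Let $L$ be a set of $k$ further states, and put $\sigma=k/n$. The target gives mass $1/n$ to each state of $L$, and $(1-\sigma)/2$ to each of states 1 and 2. Any remaining states have mass zero. Set
$$p^{\rm s}=p-\tfrac14(e_1-e_2),\qquad d=\tfrac14=W_1(p,p^{\rm s}).$$

**Lemma 3.** *Let $\bar\eta=\sigma(1-1/n)^n$ and $\theta=D\sqrt\sigma+1/(2\sqrt k)$. If $\theta\le1/64$, then*
$$\mathbb E\|x-p\|\le\bar\eta+\frac1{2\sqrt n},\qquad\mathbb E\|q-p\|\ge(1-21\theta)(D+1)\bar\eta.$$

*Proof.* Let $L_0$ and $L_1$ be the unobserved and observed states of $L$, and put $\eta=p(L_0)$. Then $\mathbb E\eta=\bar\eta\ge\sigma/4$. Since $x\ge p$ on $L_1$,
$$\|x-p\|=\eta+(p_1-x_1)_++(p_2-x_2)_+.$$
Each of the last two terms has mean at most $1/(4\sqrt n)$. This proves the first claim.

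Let $t=W_1(x,p)$. We have $t\ge\|x-p\|$ and $t\ge D\eta$. Routing all mass through state 2 gives
$$t\le D\sum_{i\in L}|x_i-p_i|+|x_1-p_1|.$$
By Minkowski's inequality, $(\mathbb Et^2)^{1/2}\le D\sigma+1/(2\sqrt n)=\theta\sqrt\sigma$. We show that, on every sample,
$$\|q-p\|\ge(D+1)\eta-16Dt^2-8t\sqrt{x(L)}-|x(L)-\sigma|.\tag{8}$$

If $t>1/8$, then $(D+1)\eta\le2t\le16Dt^2$, so (8) is trivial.

Suppose $t\le1/8$, and let $z=x-t(e_1-e_2)$. Since $p_1=p_2\ge3/8$, we have $z_1,z_2\ge1/8$. Moreover,
$$z-p^{\rm s}=(x-p)+(\tfrac14-t)(e_1-e_2),$$
so $z\in C$. Optimality of $q$ now gives
$$h^2(x,q)\le\mathrm{KL}(x\,\|\,q)\le\mathrm{KL}(x\,\|\,z)\le t^2/z_1+t^2/z_2\le16t^2.$$
Restricting the Hellinger sum to $L_0$ and to $L_1$ yields
$$q(L_0)\le16t^2,\qquad q(L_1)\ge x(L)-8t\sqrt{x(L)}.$$

The function $v=-e_2-D\mathbf 1_{L_0}$ is 1-Lipschitz, and $v\cdot(p-p^{\rm s})=d$. Since $q\in C$, we get $v\cdot(q-p)\le0$, that is,
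$$q_2-p_2\ge D\big(\eta-q(L_0)\big).$$
Now (8) follows from $\|q-p\|\ge(q_2-p_2)+q(L_1)-(\sigma-\eta)$.

Finally, take expectations in (8). We have $\mathbb E[t\sqrt{x(L)}]\le\theta\sigma$ by Cauchy–Schwarz, and $\mathbb E|x(L)-\sigma|\le\sigma/\sqrt k\le2\theta\sigma$. Hence
$$\mathbb E\|q-p\|\ge(D+1)\bar\eta-\sigma(16D\theta^2+10\theta)\ge(D+1-64D\theta^2-40\theta)\bar\eta.$$
Since $64\theta\le1$ and $D+1\ge2$, the second claim follows. ∎

Fix $D$ and take $k=\lceil n^{3/4}\rceil$. Then $\theta\to0$ and $\sqrt n\,\bar\eta\to\infty$. Lemma 3 and part (a) prove (b).

**Part (c).** For any metric, fix a state $o$ and let $v=\rho(\cdot,o)$. Take states $j,k,l\ne o$ with $g=v_k-v_j>0$. Put $c=(v_j+v_k)/2$, and choose a positive $q$ with $v\cdot q=c$. For small $\beta>0$, set
$$p^{\rm s}=q-\beta\sum_{i\ne o}(e_i-e_o),\qquad d=v\cdot(q-p^{\rm s}).$$
For $z$ near $q$, the vector $z-p^{\rm s}$ is positive off $o$, so $W_1(z,p^{\rm s})=v\cdot(z-p^{\rm s})$. Thus $q$ is a smooth boundary point with normal $v$. The vector
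$$u=e_k-e_j-\frac g{v_l}(e_l-e_o)$$
satisfies $v\cdot u=0$, so it lies in $T_C(q)$.

Apply (6) with the normal $4(v-c)/g$, and let $q\to(e_j+e_k)/2$. Then $4q(v-c)/g\to e_k-e_j$. The supremum of $\kappa(C)$ is therefore at least $\|u\|\,v_l/g$.

In a graph, take $o,j,k,l$ at positions $0,1,2,D$ along a shortest path of length $D$. The bound is then $D+1$, which matches (a). On the line, take $o$ at $0$, $j=l$ at $-1$, and $k$ at $1+\varepsilon$. The bound is then $1+1/\varepsilon$. ∎

### B.6 Proof of Theorem 4

**Lemma 4.** *If $C$ is convex, $p\in C$ and $q\in\Pi_C(x)$, then $h^2(q,p)\le2h^2(x,p)$.*

*Proof.* When $x_i>0$, the arithmetic–geometric mean inequality for four terms gives
$$4\sqrt{x_ip_i}\le x_i+\frac{x_ip_i}{q_i}+2\sqrt{p_iq_i}.$$
Summing and using (3), we obtain $4\sum_i\sqrt{x_ip_i}\le2+2\sum_i\sqrt{p_iq_i}$. This is the claim. ∎

**Upper bound.** Let state 1 have the largest target mass. Put $\alpha=1-p_1$, $H=h(x,p)$ and $r=\mathbb E\|x-p\|$. By Cauchy–Schwarz and Lemma 4,
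$$\|q-p\|\le\sum_{i\ne1}|q_i-p_i|\le h^2(q,p)+2\sqrt\alpha\,h(q,p)\le2H^2+2\sqrt{2\alpha}\,H.\tag{9}$$
Comparing $H^2$ with the TV and $\chi^2$ distances gives $\mathbb EH^2\le\min\{2r,S/n\}$.

We next bound $r$ from below. Some set $A$ satisfies $p(A)(1-p(A))\ge\alpha/5$. If $p_1\ge1/4$, take $A=\{1\}$. Otherwise, add states one at a time until $p(A)\in[3/8,5/8]$.

A centered binomial variable $Y$ with variance $s^2$ has $\mathbb EY^4\le3s^4+s^2$. Hölder's inequality then gives $\mathbb E|Y|\ge\frac12\min\{s,s^2\}$. Applying this to the number of samples in $A$ yields
$$r\ge\tfrac1{10}\min\{\sqrt{\alpha/n},\ \alpha\}.$$

If $\alpha\le1/n$, then $\alpha\le10r$, so $\alpha\,\mathbb EH^2\le20r^2$. Otherwise $\alpha\le\sqrt\alpha\le10r\sqrt n$, so
$$\alpha\,\mathbb EH^2\le r^2\min\{100S,\ 20\sqrt n\}.$$
In both cases, (9) gives
$$\mathbb E\|q-p\|\le4r+20\sqrt2\,r\min\{\sqrt S,n^{1/4}\}\le33\,r\min\{\sqrt S,n^{1/4}\}.$$

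**Lower bound.** Let $k=\min\{S-2,\lfloor\sqrt n\rfloor\}$. If $k<2^{14}$, take a ball equal to $\Delta$. Its average harm factor is $1$, which suffices.

Otherwise, apply Lemma 3 with $D=\lfloor\sqrt{n/k}/128\rfloor$. Since $n/k\ge k\ge2^{14}$, we have $D\ge1$ and $\theta\le1/128+1/256\le1/64$. The lemma gives
$$\mathbb E\|q-p\|\ge\frac1{1024}\sqrt{\frac kn},\qquad\mathbb E\|x-p\|\le\frac3{2\sqrt n}.$$
The ratio is at least $\sqrt k/1536$, and $k\ge\frac12\min\{S,\sqrt n\}$. ∎

### B.7 Proof of Proposition 2

A nearest point $z$ satisfies $\|z-p\|\le\|z-x\|+\|x-p\|\le2\|x-p\|$.

For the lower bound, let $S=2k$, and let $A$ be a set of $k$ states. Let $C$ be the TV ball of radius $1/4$ around the uniform source. With $\varepsilon=1/(4k)$, consider the rational data
$$x=p^{\rm s}+\frac{1/4+\varepsilon}{k}(\mathbf 1_A-\mathbf 1_{A^c}).$$
For $i\in A$ and $j\notin A$, the target $p^{ij}=x-\varepsilon(e_i-e_j)$ is positive, lies in $C$, and is at distance $\varepsilon$ from $x$.

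Let $z\in C$ be the estimator's output on a sample with empirical distribution $x$, and put $y=x-z$. Feasibility gives $y(A)\ge\varepsilon$. Choose $i\in A$ with $y_i\le y(A)/k$. Then, for any $j\notin A$,
$$\sum_{l\in A}|p^{ij}_l-z_l|\ge(y(A)-y_i)+(\varepsilon-y_i)\ge(2-2/k)\varepsilon.$$
A symmetric choice of $j$ gives the same bound on $A^c$. Hence $\|z-p^{ij}\|\ge(2-4/S)\varepsilon$. ∎
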